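\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sU}{\mathsf U}
\newcommand{\eps}{\varepsilon}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Hessian Eigenspectra of Nonlinear Models on Fixed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

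\begin{abstract}
Exact descriptions of the Hessian spectrum of a nonlinear model usually start from a probability distribution for the features, most often a Gaussian one. We let the features be a \emph{deterministic} matrix and draw the parameters at random instead. The main assumptions are that the Gram matrix has bounded norm, that the off-diagonal entries of a hat matrix are $o(1/\log^2 n)$, and that the model is symmetric under a change of sign. For generalized linear models we determine the eigenvalue distribution, \emph{all} eigenvalues outside its support, and the multiplicities and eigenvector alignments of the isolated ones. The results also cover the first-layer Hessian of neural networks of fixed width, on either side of the bulk. The outliers are the zeros of an explicit determinant built from the entrywise product of the Gram matrix and the hat matrix. They are not universal. Data sets with the same covariance and the same Hessian bulk can have one outlier, one outlier per cluster of samples, or a whole band of outliers. The proof reduces the location of the spectrum to an operator calculation on Gaussian polynomials of low degree.
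\end{abstract}

\section{Introduction}

Hessian spectra measured in machine learning typically show a main bulk, a few outliers whose number tracks the number of classes, and sometimes a small secondary bulk \cite{sagun,papyan}. Liao and Mahoney \cite{LM} showed that several such features already occur in a broad family of generalized linear models, which they call G-GLMs. With $n$ Gaussian feature vectors in dimension $p\asymp n$, they computed the limiting eigenvalue distribution. They also identified a \emph{model spike}: an isolated eigenvalue that needs no signal in the data, and arises because the curvature of the loss at a sample depends on that sample.

Their analysis splits each Gaussian feature into its projection on the parameters and an independent remainder. This makes the dependence a perturbation of bounded rank. A given data set admits no such splitting. Its samples may be clustered, dependent, or produced by a deterministic design. We ask what the Hessian spectrum is in that case, and which property of the data decides how many outliers there are.

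\subsection{Our approach}

Let $X=[x_1,\dots,x_n]\in\RR^{p\times n}$ be deterministic with unit columns, and let $K=X^\T X$ be its Gram matrix. Let $w_1,\dots,w_r\sim N(0,I_p)$ and $\zeta_1,\dots,\zeta_n\sim N(0,1)$ be independent. We study
\begin{equation}\label{eq:H}
H=\sum_{i=1}^n x_ix_i^\T\otimes d_i,\qquad d_i=g_i(h_i,\zeta_i),\qquad h_i=(w_1^\T x_i,\dots,w_r^\T x_i),
\end{equation}
where each $g_i$ takes values in the real symmetric $q\times q$ matrices.

For $q=1$ and $d_i=\ell''(y_i,w^\T x_i)$, this is the Hessian of $\sum_i\ell(y_i,w^\T x_i)$ studied in \cite{LM}, up to scaling. The parameter $w$ and the parameter $w_*$ that generates the labels are linear combinations of the $w_s$, so they may be correlated. The $\zeta_i$ model label noise. Fixed labels and unequal sample norms can be absorbed into the $g_i$. Our assumptions on $g_i$ hold for:
\begin{itemize}
\item logistic regression with arbitrary labels, where $d_i=1/(2+2\cosh(w^\T x_i))$;
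\item robust regression with $y_i=\tanh(w_*^\T x_i)+\zeta_i$ and the non-convex loss $\log(1+(y-h)^2)$;
\item trimmed spectral initialization in phase retrieval, where $d_i=\min\{(w_*^\T x_i)^2,C\}$;
\item the first-layer Hessian of a bias-free $\tanh$ network with $q$ first-layer units and fixed later layers, under the square loss, with labels produced by another such network.
\end{itemize}

The matrix \eqref{eq:H} has of order $n^2$ entries but depends on only $O(n)$ random variables, and the $d_i$ are dependent. Our starting point is that an eigenvalue occurring with probability $n^{-O(1)}$ is witnessed by an approximate eigenvector that is a polynomial of low degree in the Gaussian variables. On such polynomials, the dependence between samples reduces to one term, an entrywise product with $K$. The eigenvector equation can then be solved.

\subsection{Our main contributions}

Under Assumptions~\ref{ass:model} and~\ref{ass:inc} below, we obtain:
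\begin{enumerate}
\item the eigenvalue distribution of $H$ (Theorem~\ref{theo:lsd});
\item a deterministic equation for the outliers, a proof that there are no others, and their exact number when they are isolated (Theorem~\ref{theo:spike});
\item the alignment of the isolated eigenvectors (Theorem~\ref{theo:vec}), through a deterministic equivalent that remains valid for test vectors depending on the parameters (Theorem~\ref{theo:DE}).
\end{enumerate}
For whitened data the answer is simple. The outliers are the images, under an explicit scalar map, of the large eigenvalues of the graph with edge weights $(x_i^\T x_j)^2$. The Perron eigenvalue gives the spike known from rotationally invariant models. Every other sufficiently large eigenvalue gives a further spike, which those models do not have.

\subsection{Notation and organization of the paper}

We also write $X$, $K$ and $x_i^\T$ for their Kronecker products with $I_q$, so that $H=XDX^\T$ with $D=\diag(d_i)$. For a matrix $B$ with $q\times q$ blocks $B_{ij}$, the matrix $B^\circ$ is $B$ with its diagonal blocks set to zero, and $(K\circ B)_{ij}=K_{ij}B_{ij}$. We write $B^*$ for the adjoint and $\Im B=(B-B^*)/2\imath$. Data, functions and spectral parameters may all depend on $n$. The constants $c,C>0$ do not.

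Section~\ref{sec:back} reviews earlier work and defines the bulk. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} works out examples. The proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:back}

\subsection{Related work}

\paragraph{Hessians and spectral estimators with random features.}
Outliers of matrices of the form \eqref{eq:H} were found for isotropic Gaussian features in \cite{LuLi,MM}, and for general Gaussian features in \cite{LM}. Later work treats Gaussian mixtures \cite{BGHJ}, multi-index models \cite{KMP}, and points reached by gradient descent \cite{MW}. Haar and orthogonally invariant designs are treated in \cite{DBMM,ZJVM}. All of these rely on the distribution of the features. For deterministic matrices, \cite{DLS,GJKP} prove universality for a bounded number of steps of an iterative algorithm, which does not locate the extreme eigenvalues.

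\paragraph{Deterministic vectors with independent weights.}
Eigenvalue distributions in this setting are studied in \cite{AF,Kun}. Equation \eqref{eq:cpa} below is the coherent potential approximation of Soven \cite{Soven}. Its interpretation in free probability is due to Neu and Speicher \cite{NS}, and the resolvent expansion behind it is classical; see \cite{Lehner}. What is new here is the effect of the dependence between the weights.

\paragraph{Absence of outliers.}
The results of \cite{BBvH,BvH} compare a random matrix with a free model when the matrix is Gaussian or a sum of small independent terms. The terms in \eqref{eq:H} are neither small nor independent, and the free model misses the outliers. We borrow from \cite{BBvH} the idea that crossing contractions are negligible. We also use a splitting into creation and annihilation parts, as in Haagerup's inequality \cite{Haagerup}, and a non-backtracking form of the eigenvalue equation, as in \cite{BC}.

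\subsection{The bulk equation}

\begin{Assumption}[Model]\label{ass:model}
The integers $q,r$ and a constant $C_0\ge1$ are fixed as $n\to\infty$. We have $p\le C_0n$, $\|x_i\|=1$ and $\|K\|\le C_0$. Each $g_i$ is bounded by $C_0$ and $C_0$-Lipschitz. The pairs $(d_i,h_i)$ and $(d_i,-h_i)$ have the same law.
\end{Assumption}

Since $\tr K=n$, also $p\ge n/C_0$. For $z\in\CC$ and a deterministic block-diagonal $\Gamma=\diag(\gamma_i)$, put
\[
\bar Q=(X\Gamma X^\T-z)^{-1},\quad G=X^\T\bar QX,\quad
\pi_i=\big(I+G_{ii}(d_i-\gamma_i)\big)^{-1},\quad \xi_i=(d_i-\gamma_i)\pi_i .
\]
Note that $\pi_i=I-G_{ii}\xi_i$. We choose the effective curvatures $\gamma_i=\gamma_i(z)$ so that
\begin{equation}\label{eq:cpa}
\EE\,\xi_i=0,\qquad i=1,\dots,n.
\end{equation}

\begin{Lemma}[The bulk]\label{lem:bulk}
For large $|z|$, equation \eqref{eq:cpa} has a unique solution with $\|\Gamma\|\le C_0+1$. The function $\frac1{pq}\tr\bar Q(z)$ is the Stieltjes transform of a probability measure $\mu_n$ on $[-C_0^2,C_0^2]$. Let $\cS$ be $\supp\mu_n$ if $q=1$, and its convex hull if $q>1$. Then $\bar Q,\Gamma,\pi_i,\xi_i$ extend analytically to $\CC\setminus\cS$. For each $\eta>0$ they are bounded, uniformly in $n$, $i$ and the randomness, on
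\[
\Omega_\eta=\{z:\dist(z,\cS)\ge\eta,\ |z|\le1/\eta\}.
\]
\end{Lemma}

\section{Main Results}\label{sec:main}

Up to the weights $\Gamma$, the matrix $G(z)$ is the hat matrix of a ridge regression on the data. Our second assumption says that no sample has a large influence on any one other sample.

\begin{Assumption}[Incoherence]\label{ass:inc}
For every $\eta>0$, \ $(\log n)^2\sup_{z\in\Omega_\eta}\max_{i\ne j}\|G_{ij}(z)\|\to0$.
\end{Assumption}

Independent samples typically give entries of order $n^{-1/2}$, so this leaves much room for structure. The condition can be checked without solving \eqref{eq:cpa}.

\begin{Lemma}[A sufficient condition]\label{lem:suff}
Divide the samples into classes, with $g_i$ depending only on the class of $i$. Fix $\nu>0$ and a sufficiently large $R$. Suppose that, uniformly over $|z|=R$ and over $\Gamma$ constant on classes with $\|\Gamma\|\le C_0+1$, the matrix $X^\T(X\Gamma X^\T-z)^{-1}X$ has off-diagonal blocks $O(n^{-\nu})$, and its diagonal blocks within each class differ by $O(n^{-\nu})$. Then Assumption~\ref{ass:inc} holds.
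\end{Lemma}

Assumptions~\ref{ass:model} and~\ref{ass:inc} are in force in the four theorems below.

\subsection{Limiting spectral measure}

\begin{Theorem}[Spectral measure]\label{theo:lsd}
For every continuous $f:\RR\to\RR$, almost surely, $\frac1{pq}\tr f(H)-\int f\,d\mu_n\to0$.
\end{Theorem}

Only the marginal laws of the $d_i$ enter \eqref{eq:cpa}. Their dependence is therefore invisible in the bulk.

\subsection{Isolated eigenvalues and eigenvectors}

Consider vectors $a=(a_{is})_{i\le n,s\le r}$ with $a_{is}\in\CC^q$. An $nq\times nq$ matrix acts on them separately for each $s$. Define
\begin{equation}\label{eq:TL}
T(z)=K\circ G(z)^\circ,\qquad (\Lambda(z)a)_{is}=\sum_{s'=1}^r\EE[\xi_i(z)h_{is}h_{is'}]\,a_{is'},
\end{equation}
and
\[
\cZ=\{z\in\RR\setminus\cS:\ \det(I+T(z)\Lambda(z))=0\}.
\]
The multiplicity of $z\in\cZ$ is the dimension of the kernel of $I+T(z)\Lambda(z)$. Points of $\cZ$ and eigenvalues of $H$ are always counted with multiplicity.

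\begin{Theorem}[Outliers]\label{theo:spike}
Fix $\eta>0$.
\begin{enumerate}
\item[(i)] For every fixed $\nu>0$ and all large $n$, with probability at least $1-n^{-\nu}$, every eigenvalue of $H$ is within $\eta$ of $\cS\cup\cZ$.
\item[(ii)] For any fixed number of points $\lambda_1,\dots,\lambda_m$ of $\cZ\cap\Omega_\eta$, there are $m$ eigenvalues $\hat\lambda_1,\dots,\hat\lambda_m$ of $H$ with $\hat\lambda_l-\lambda_l\to0$ in probability.
\item[(iii)] Suppose that an interval in $\Omega_\eta$ has its endpoints at distance at least $\eta$ from $\cZ$ and contains $O(1)$ points of $\cZ$. With probability tending to one, it contains exactly that many eigenvalues of $H$.
\end{enumerate}
\end{Theorem}

Parts (i) and (ii) need no bound on the size of $\cZ$. Away from $\cS$, they say that the spectrum of $H$ and the set $\cZ$ approximate each other, even when $\cZ$ fills an interval.

A \emph{probe} is a random vector $u=\sum_sB_sw_s$, where the $B_s\in\RR^{pq\times p}$ are deterministic, $\|B_s\|_F=O(1)$ and $\|B_s\|\to0$. For $q=1$, the normalized parameters $w_s/\sqrt p$ are probes. To a probe we attach the deterministic vector
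\[
b_u(z)_{is}=x_i^\T\bar Q(z)B_sx_i\in\CC^q .
\]

\begin{Theorem}[Isolated eigenvectors]\label{theo:vec}
Let $\lambda\in\cZ\cap\Omega_\eta$ have multiplicity one, with no other point of $\cZ$ within $\eta$. Let $a$ be a real unit vector in the kernel of $I+T(\lambda)\Lambda(\lambda)$, and put $\beta=-\Lambda(\lambda)a$. Let $\hat v$ be a unit eigenvector of $H$ for the eigenvalue closest to $\lambda$. For any probes $u,\tilde u$,
\[
(\tilde u^\T\hat v)(\hat v^\T u)=
\frac{(b_{\tilde u}(\lambda)^\T\beta)\,(b_u(\lambda)^\T\beta)}{\beta^\T T'(\lambda)\beta-a^\T\Lambda'(\lambda)a}+o_{\mathbb P}(1).
\]
The denominator is bounded below by a positive constant.
\end{Theorem}

\subsection{Technical tool: deterministic equivalent}

\begin{Theorem}[Deterministic equivalent]\label{theo:DE}
Let $|\Im z|\ge\eta$, $|z|\le1/\eta$ and $Q=(H-z)^{-1}$. Then $\|\EE Q-\bar Q\|\to0$, the matrix $I+T\Lambda$ has a bounded inverse, and for any probes $u,\tilde u$,
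\[
\tilde u^\T Qu=\tilde u^\T\bar Qu-b_{\tilde u}^\T\Lambda(I+T\Lambda)^{-1}b_u+o_{\mathbb P}(1).
\]
\end{Theorem}

\begin{Remark}
The averaged resolvent does not see the outliers, because their eigenvectors move with the parameters. They appear only in the correction term for probes.
\end{Remark}

\section{Examples and Discussion}\label{sec:ex}

In this section $q=r=1$ and all $g_i$ equal one function $g$. We write $w=w_1$, and $(d,h)$ for a copy of $(d_i,h_i)$. The data are whitened and incoherent:
\begin{equation}\label{eq:white}
XX^\T=\alpha I_p,\quad \alpha=n/p>1\ \text{fixed},\qquad (\log n)^2\max_{i\neq j}|K_{ij}|\to0 .
\end{equation}
The first condition can be reached from any data in general position by a linear map followed by normalization of the samples \cite{Forster}. Define the \emph{squared-correlation graph}
\[
A=K\circ K-I .
\]
Its entries are nonnegative and its rows sum to $\alpha-1$. Its eigenvalues lie in $[-1,\alpha-1]$.

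\subsection{Isolated eigenvalues: spikes due to the squared-correlation graph}

\begin{Corollary}[Whitened data]\label{cor:white}
Under Assumption~\ref{ass:model} and \eqref{eq:white}, Assumption~\ref{ass:inc} holds and $\mu_n$ depends only on $\alpha$ and $g$. For real $z\notin\cS$, there is $\omega$ outside the closed range of $g$ such that
\begin{equation}\label{eq:omega}
z=\alpha\omega+\frac{\alpha-1}{\EE(d-\omega)^{-1}},\qquad \pi=\frac{(d-\omega)^{-1}}{\EE(d-\omega)^{-1}} .
\end{equation}
We have $z\in\cZ$ if and only if
\begin{equation}\label{eq:theta}
\EE[\pi h^2]=1+1/\theta
\end{equation}
for a nonzero eigenvalue $\theta$ of $A$, and then $z$ and $\theta$ have the same multiplicity. In the setting of Theorem~\ref{theo:vec}, $Aa=\theta a$, and the vector $u=X\diag(a)X^\T w$ satisfies
\begin{equation}\label{eq:cos}
\frac{(u^\T\hat v)^2}{\|u\|^2}=\frac{1+\theta}{\theta^2}\cdot\frac{1-(\alpha-1)\Var\pi}{\EE[\pi^2(h^2-1-1/\theta)]}+o_{\mathbb P}(1).
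\end{equation}
\end{Corollary}

For the Perron eigenvalue $\theta=\alpha-1$, the vector $a$ is constant and $u$ is proportional to $w$. Equations \eqref{eq:theta} and \eqref{eq:cos} are then the real counterparts of the formulas for Haar designs in \cite{DBMM}. The other eigenvalues of $A$ depend on the data. Their Hessian eigenvectors align with copies of $w$ in which the samples have been reweighted by an eigenvector of the graph.

\begin{Corollary}[Logistic regression]\label{cor:log}
Assume \eqref{eq:white} with $\alpha\le5$, and let $d=1/(2+2\cosh h)$. The left edge of the bulk is $z_0=(\alpha-1)/(2+2\sqrt e)$. Put $\theta_c=1+e^{-1/2}$. There is a continuous, strictly decreasing function $\lambda:(\theta_c,\infty)\to(-\infty,z_0)$, depending only on $\alpha$, such that, with multiplicities,
\[
\cZ=\{\lambda(\theta):\ \theta>\theta_c\text{ is an eigenvalue of }A\}.
\]
\end{Corollary}

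\subsection{One spike, many spikes, or a band}

We apply Corollary~\ref{cor:log} with $\alpha=4$. All data sets in this subsection have the same matrix $XX^\T$ and the same Hessian bulk.

\paragraph{One outlier per cluster.}
Suppose that the samples fall into a fixed number $m$ of groups. Suppose also that, for each $i$, the sum of $K_{ij}^2$ over $j$ in the other groups is at most a constant $\tau<(3-\theta_c)/2$. Each diagonal block of $A$ has an eigenvalue at least $3-\tau$, and the rest of $A$ has norm at most $\tau$. So $A$ has $m$ eigenvalues at least $3-2\tau>\theta_c$, and $H$ has at least $m$ outliers with probability tending to one. Neither class means nor labels play any role.

\paragraph{A transition in the number of outliers.}
If $N\ge16$ is a power of four, there are orthogonal $N\times N$ matrices $M_1,\dots,M_4$ such that all entries of $M_j^\T M_l$ are $\pm N^{-1/2}$ for $j\ne l$ \cite{CCKS}. Let $O$ be the plane rotation by $\vartheta\in[0,\pi/4]$, and take
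\[
X_\vartheta=[\,I_2\otimes M_1,\ I_2\otimes M_2,\ O\otimes M_3,\ O\otimes M_4\,].
\]
Then $A$ is the Kronecker product of an $8\times8$ matrix with $\mathbf 1\mathbf 1^\T/N$. Apart from $0$ and $-1$, its eigenvalues are $3$ and $1\pm2\cos2\vartheta$. As $N\to\infty$, the Hessian has exactly one outlier if $2\cos2\vartheta<e^{-1/2}$, and exactly two if $2\cos2\vartheta>e^{-1/2}$.

\paragraph{A band of outliers.}
Take a direct sum of a growing number of matrices $X_\vartheta$, with angles becoming dense in $[0,\pi/8]$ and $N/\log^4n\to\infty$. The outliers fill the interval $[\lambda(3),\lambda(1+\sqrt2)]$. This secondary bulk is separated from the main one and has zero mass in Theorem~\ref{theo:lsd}.

\section{Conclusions}

The bulk, the outliers and the isolated eigenvectors of the Hessian can be computed from the data matrix itself. The number of model spikes is governed by $K\circ G^\circ$, which the covariance of the features does not determine.

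The results have three main limits. The parameters are Gaussian, so trained parameters are not covered, nor is the case in \cite{LM} of a parameter aligned with the feature mean. We use the sign symmetry and the boundedness in Assumption~\ref{ass:model}. For $q>1$ we make no claim about outliers in gaps between components of the bulk.

\appendix

\section{Proofs}

Fix a small $\eta>0$. Constants may depend on $\eta,C_0,q,r$. Let $\eps=\eps_n>0$ bound the off-diagonal blocks of $G$ on $\Omega_{\eta/4}$, with $\eps\log^2n\to0$. Before Appendix~\ref{sec:pf-spike} we use only that $\eps\to0$. Put
\[
\Delta=\diag(G_{ii}),\qquad \Xi=\diag(\xi_i),\qquad Y=I-\Delta\Lambda=\diag\big(\EE[\pi_i\otimes h_ih_i^\T]\big).
\]
The map $B\mapsto K\circ B$ is unital and completely positive. Hence
\begin{equation}\label{eq:schur}
\|K\circ B\|\le\|B\|,\qquad K\circ(B^*B)\succeq(K\circ B)^*(K\circ B).
\end{equation}
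For $B\succeq0$, the Schur product theorem applied to $C_0I-K$ also gives $K\circ B\preceq C_0\diag(B_{ii})$.

\subsection{Deterministic estimates}

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
Equation \eqref{eq:cpa} says that $\Gamma$ is a fixed point of
\[
\Phi_z(\Gamma)_i=\gamma_i+\EE\xi_i=\EE d_i-\EE[(d_i-\gamma_i)G_{ii}\xi_i].
\]
On the ball $\|\Gamma\|\le C_0+1$, the matrix $G$ and its derivative in $\Gamma$ are $O(1/|z|)$. So for large $|z|$, $\Phi_z$ is a $\frac12$-contraction of this ball. Its fixed point is analytic in $z$, and satisfies $\Gamma^\T=\Gamma$ and $\Gamma(\bar z)=\Gamma(z)^*$.

Take the free product, with its faithful trace $\tau$, of $n$ copies $\mathcal A_i$ of $L^\infty(\RR^{r+1})$ with Gaussian measure. Define $\hat H$ and $\hat\Xi$ like $H$ and $\Xi$, with $g_i$ regarded as a matrix over $\mathcal A_i$. Then $\hat H$ is self-adjoint with norm at most $C_0^2$. Let $\mu_n$ be its spectral distribution, so that $\supp\mu_n$ is its spectrum. For large $|z|$, the Woodbury identity gives
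\[
(\hat H-z)^{-1}=\bar Q-\bar QX\hat\Xi(I+G^\circ\hat\Xi)^{-1}X^\T\bar Q .
\]
Expand the inverse in a Neumann series. Its terms are products of centered factors $\hat\xi_{i_1},\hat\xi_{i_2},\dots$ with consecutive indices distinct. By freeness these products have trace zero. Their conditional expectation on $\mathcal A_i$ also vanishes, except for the single factor $\hat\xi_i$. Thus, applying $\tau$ entrywise,
\[
\bar Q=\tau[(\hat H-z)^{-1}],\qquad
R_i:=\tau[x_i^\T(\hat H-z)^{-1}x_i\mid\mathcal A_i]=\pi_iG_{ii}.
\]
These formulas extend $\bar Q$, $G$ and $R_i$ analytically to $\CC\setminus\cS$, with $\|\bar Q\|,\|R_i\|_\infty\le1/\dist(z,\cS)$ and $\EE R_i=G_{ii}$. Set $\pi_i=R_iG_{ii}^{-1}$, $\gamma_i=\EE[d_i\pi_i]$ and $\xi_i=(d_i-\gamma_i)\pi_i$. All identities persist by meromorphic continuation. It remains to bound $\pi_i$. We show that
\begin{equation}\label{eq:Y}
\|\pi_i\|_\infty\le C,\qquad\|Y^{-1}\|\le C\qquad\text{on }\Omega_\eta .
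\end{equation}

If $q>1$, then $\cS$ is an interval. There is a unit complex number $\vartheta$ with $\Re(\vartheta/(x-z))\ge c$ for $x\in\cS$. The Hermitian part of $\vartheta R_i$ is then at least $c$. So $\EE R_i$ and $\EE[R_i\otimes h_ih_i^\T]$ have bounded inverses, which gives \eqref{eq:Y}.

If $q=1$ and $G_{ii}\ne0$, then $R_i=1/(d_i-\omega)$ with $\omega=\gamma_i-1/G_{ii}$. Hence $\omega$ is at distance at least $\eta$ from the closed range of $g_i$, which is an interval. Let $d_*$ be the point of this interval closest to $\omega$. The variable $k=(d_*-\omega)/(d_i-\omega)$ satisfies $|k|\le1$ and $\Re k\ge|k|^2\ge c$. Since $\pi_i=k/\EE k$, \eqref{eq:Y} follows. The zeros of $G_{ii}$ are isolated, so they are removable singularities.
\end{proof}

Viewed as functions of $d$, these quantities satisfy $\xi_i(d)-\xi_i(\tilde d)=\pi_i(d)^\T(d-\tilde d)\pi_i(\tilde d)$. So $\xi_i$ is a bounded Lipschitz function of $(h_i,\zeta_i)$, uniformly on $\Omega_\eta$.

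\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Averaging $\Phi_z$ over each class gives a contraction on the matrices that are constant on classes. Its fixed point $\Gamma_0$ satisfies $\|\Phi_z(\Gamma_0)-\Gamma_0\|=O(n^{-\nu})$. Hence $\|\Gamma(z)-\Gamma_0\|=O(n^{-\nu})$, and $G_{ij}(z)=O(n^{-\nu})$ for $i\ne j$ and $|z|=R$. By the maximum principle the same holds for $|z|\ge R$. Every point of $\Omega_\eta$ is joined to this region by a vertical segment of bounded length, and $G$ is analytic and bounded on the $\eta/2$-neighborhood of the segment. A bounded number of applications of the three-circles theorem gives $G_{ij}=O(n^{-c\nu})$ on $\Omega_\eta$.
\end{proof}

\begin{Lemma}[Stability]\label{lem:ward}
For $z\in\Omega_\eta$ there are deterministic block-diagonal matrices $0\preceq V\preceq C$ and $c\preceq J\preceq C$ such that
\[
V_i=\EE[\xi_i^*J_i\xi_i],\qquad (G^\circ)^*VG^\circ\preceq J-cI+B .
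\]
Here $B=B^\circ$ is Hermitian, $\|B\|\le C$ and $\max_{ij}\|B_{ij}\|\le C\eps$.
\end{Lemma}

\begin{proof}
For non-real $z$ put
\[
V=-\Im\Gamma/\Im z,\qquad \dot G=\Im G/\Im z,\qquad J_i=\dot G_{ii}-G_{ii}^*V_iG_{ii}.
\]
For real $z$ take limits, so that $V=-\Gamma'$ and $\dot G=G'$. By Cauchy's estimates these matrices are bounded, and $\dot G_{ij}=O(\eps)$ for $i\ne j$. Integrating $G$ around $\cS$ shows that $K_{ij}=O(\eps)$ as well.

Take imaginary parts and expectations in $\pi_i^*\xi_i=\pi_i^*(d_i-\gamma_i)\pi_i$. Using $\pi_i=I-G_{ii}\xi_i$ and $\EE\xi_i=0$, we get $V_i=\EE[\xi_i^*J_i\xi_i]$. For non-real $z$, the identity $R_i^{-1}=G_{ii}^{-1}+d_i-\gamma_i$ gives $J_i=-G_{ii}^*\Im(R_i^{-1})G_{ii}/\Im z$. This is positive because $\Im R_i/\Im z$ is. Therefore $V\succeq0$.

The imaginary part of the definition of $G$ reads
\begin{equation}\label{eq:ward}
\dot G=Z+G^*VG,\qquad Z=X^\T\bar Q^*\bar QX\succeq cK .
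\end{equation}
It follows that
\[
(G^\circ)^*VG^\circ+Z=\dot G-\Delta^*V\Delta-\Delta^*VG^\circ-(G^\circ)^*V\Delta .
\]
The right side has diagonal blocks $J_i$ and off-diagonal blocks $O(\eps)$. Using $Z\succeq cI+cK^\circ$ gives both $J\succeq c$ and the stated inequality.
\end{proof}

The next lemma uses the symmetric matrix
\[
S(z)=\begin{pmatrix}\Lambda&I\\ I&-T\end{pmatrix}.
\]
Block row and column operations, bounded and with bounded inverses, transform $S$ into $\diag(I,I+T\Lambda)$.

\begin{Lemma}[Crossing]\label{lem:cross}
Let $z\in\Omega_\eta$ be real. If $e$ is a real unit vector with $\|Se\|\le c$, then $e^\T S'e\le-c$. Consequently, for fixed $m$, the matrix $I+T\Lambda$ has $m$ singular values tending to zero if and only if $m$ points of $\cZ$ lie within $o(1)$ of $z$.
\end{Lemma}

\begin{proof}
Write $e=(a,\beta)$. Suppose first that $Se=0$. Then $\beta=-\Lambda a$, $a=T\beta$, and $(K\circ G)\beta=a+\Delta\beta=Ya$. Differentiation gives
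\[
\xi_i'=\pi_i^\T V_i\pi_i-\xi_iG_{ii}'\xi_i=V_i-V_iG_{ii}\xi_i-\xi_iG_{ii}V_i-\xi_iJ_i\xi_i .
\]
Bessel's inequality for the orthonormal functions $h_{is}$ gives $\sum_i\EE\|J_i^{1/2}\xi_i\sum_sh_{is}a_{is}\|^2\ge\beta^\T J\beta$. Hence
\[
a^\T\Lambda'a\le a^\T Va+2a^\T V\Delta\beta-\beta^\T J\beta .
\]
Since $Z\succeq G^2/C_0$, \eqref{eq:ward} gives $G'\succeq G(V+C_0^{-1})G$. Also $T'=K\circ G'-J-\Delta V\Delta$. Applying \eqref{eq:schur} to $(V+C_0^{-1})^{1/2}G$, we obtain
\[
\beta^\T T'\beta\ge(a+\Delta\beta)^\T(V+C_0^{-1})(a+\Delta\beta)-\beta^\T J\beta-\beta^\T\Delta V\Delta\beta .
\]
Subtracting and using \eqref{eq:Y},
\[
e^\T S'e=a^\T\Lambda'a-\beta^\T T'\beta\le-C_0^{-1}\|Ya\|^2\le-2c.
\]
For a general unit vector $e$, each step holds up to $O(\|Se\|)$. This proves the first claim.

By Rellich's theorem, the eigenvalues of $S$ form analytic branches in $z$, with derivatives $e^\T S'e$ for unit eigenvectors $e$. Apply the first claim on $\Omega_{\eta/2}$. While a branch lies in $[-c,c]$, it decreases at a speed between $c$ and $C$. So a branch is $o(1)$ at $z$ exactly when it has a zero within $o(1)$ of $z$, and that zero is unique.
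\end{proof}

\subsection{A calculus for polynomials of low degree}

For a random array $\psi$, write $\|\psi\|_2^2=\EE\|\psi\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Arrays may have any number of columns, and all operators act column by column. Write $\psi\approx\chi$ if $\|\psi-\chi\|_2\to0$.

Call a sequence $\psi$ \emph{tame} if $\|\psi\|_2=O(1)$ and $\psi\approx\chi$ for polynomials $\chi$ of degree $o(1/\eps)$ in the Gaussian variables. We use two standard consequences of the Hermite expansion \cite{Janson}. A polynomial of degree $k$ satisfies $\|\nabla\psi\|_2^2\le k\|\psi\|_2^2$. The part of any $\psi$ above degree $k$ has squared norm at most $\|\nabla\psi\|_2^2/k$. So a bounded sequence with $\|\nabla\psi\|_2^2=o(1/\eps)$ is tame. By the product rule, multiplication by $D$ or $\Xi$ preserves tameness. So does multiplication by a deterministic matrix of bounded norm.

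Let $\EE_i$ integrate over $(h_i,\zeta_i)$, keeping the orthogonal Gaussian coordinates fixed. For $\psi=(\psi_i)_{i\le n}$ define
\[
(\sE\psi)_i=\EE_i\psi_i,\qquad\sP=I-\sE,\qquad
(\sU^*\psi)_{is}=\EE_i[h_{is}\psi_i],\qquad(\sU a)_i=\sum_{s=1}^rh_{is}\EE_ia_{is}.
\]
These are contractions that preserve tameness. The operators $\sE$ and $\sP$ are orthogonal projections, $\sU^*\sU=\sE$, and $\sE\sU=0$. By \eqref{eq:cpa} and the sign symmetry, $\EE\xi_i=0$ and $\EE[\xi_ih_{is}]=0$. Therefore
\begin{equation}\label{eq:rules}
\sE\Xi\sE=0,\qquad\sE\Xi\sU=0,\qquad\sU^*\Xi\sE=0,\qquad\sU^*\Xi\sU=\Lambda\sE .
\end{equation}

\begin{Lemma}[Contractions]\label{lem:calc}
Let $\psi,\chi$ be polynomials of degree at most $k$, where $k\ge1$.
\begin{enumerate}
\item[(a)] If the $n$ block columns of a deterministic matrix $F$ have norm at most $\delta$, then $\|F\sP\psi\|_2\le C\delta\sqrt k\,\|\psi\|_2$.
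\item[(b)] If $B=B^\circ$ is deterministic with blocks of norm at most $\delta$, then
\[
|\langle\sP\chi,B\sP\psi\rangle-\langle\sU^*\chi,(K\circ B)\sU^*\psi\rangle|\le Ck\delta\|\chi\|_2\|\psi\|_2 .
\]
\item[(c)] Suppose that $\chi$ is a vector affine in $w_1,\dots,w_r$ with $\max_i\|\chi_i\|_2\le\delta$, and that $\sE\chi=0$ or $\sE\psi=0$. Then $\|\chi^\T\psi-(\sU^*\chi)^\T\sU^*\psi\|_2\le Ck\delta\|\psi\|_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\partial_{is}$ be the derivative in $w_s$ in the direction $x_i$, and let $\partial_{i0}=\partial/\partial\zeta_i$. Put $K^{(0)}=I$ and $K^{(s)}=K$ for $s\ge1$. The adjoints in $L^2$ satisfy
\[
[\partial_{is},\partial_{jt}^*]=\delta_{st}K^{(s)}_{ij}.
\]
The operator $L_i=\sum_{s=0}^r\partial_{is}^*\partial_{is}$ counts the Hermite degree in $(h_i,\zeta_i)$. Set $\sigma_{is}=\partial_{is}L_i^{-1}(\sP\psi)_i$. Then $\sigma$ has degree less than $k$, and
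\[
(\sP\psi)_i=\sum_{s=0}^r\partial_{is}^*\sigma_{is},\qquad\|\sigma\|_2\le\|\psi\|_2,\qquad\EE_i\sigma_{is}=(\sU^*\psi)_{is}\quad(s\ge1).
\]
Define $\tilde\sigma$ from $\chi$ in the same way. For any deterministic $B$, the commutation relation gives
\begin{equation}\label{eq:key}
\langle\sP\chi,B\sP\psi\rangle=\sum_{s=0}^r\langle\tilde\sigma_s,(K^{(s)}\circ B)\sigma_s\rangle
+\sum_{i,j,s,t}\langle\partial_{jt}\tilde\sigma_{is},B_{ij}\partial_{is}\sigma_{jt}\rangle .
\end{equation}
A polynomial $f$ of degree at most $k$ satisfies $\sum_{j,t}\|\partial_{jt}f\|_2^2\le C_0\|\nabla f\|_2^2\le C_0k\|f\|_2^2$. By Cauchy--Schwarz, the last sum in \eqref{eq:key} is therefore at most
\[
C_0k\max_{ij}\|B_{ij}\|\,\|\chi\|_2\|\psi\|_2 .
\]

For (a), take $B=F^*F$ and $\chi=\psi$. Then $\|B_{ij}\|\le\delta^2$ and $0\preceq K^{(s)}\circ B\preceq C_0\delta^2$.

For (b), the term $s=0$ vanishes. The block rows and columns of $K\circ B$ have norm at most $C_0\delta$. By (a), replacing $\sigma_s,\tilde\sigma_s$ by $\sE\sigma_s,\sE\tilde\sigma_s$ in the first sum costs at most $C\delta\sqrt k\|\chi\|_2\|\psi\|_2$.

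For (c), put $f_i=\chi_i^\T\psi_i$. Multiplication by a standard Gaussian coordinate is $\partial+\partial^*$, so $\|f_i\|_2\le C\delta\sqrt k\|\psi_i\|_2$. Since $\chi_i$ is affine,
\[
\EE_if_i=(\EE_i\chi_i)^\T\EE_i\psi_i+(\sU^*\chi)_i^\T(\sU^*\psi)_i,
\]
and the first term vanishes. Bound $\sum_i(\sP f)_i$ by (a), with $F$ a row of ones.
\end{proof}

For tame $\psi$, parts (a) and (b) give
\begin{equation}\label{eq:tame}
\sP T\sU^*\psi\approx0,\qquad\sP G^\circ\sP\psi\approx\sU T\sU^*\psi .
\end{equation}
Indeed, each difference is tame and is asymptotically orthogonal to every tame sequence, hence to itself.

\begin{Lemma}[Decay]\label{lem:decay}
Let $z\in\Omega_\eta$, $\cN=\sE G^\circ\Xi\sE$ and $\cN^\T=\sE\Xi G^\circ\sE$. There are constants $C$ and $\rho<1$ such that, for each fixed $m$ and tame $\phi$,
\[
\|\cN^m\phi\|_2+\|(\cN^\T)^m\phi\|_2\le C\rho^m\|\phi\|_2+o(1).
\]
\end{Lemma}

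\begin{proof}
Let $\psi=\Xi\sE\phi$. By \eqref{eq:rules}, $\psi=\sP\psi$ and $\sU^*\psi=0$. With the matrices of Lemma~\ref{lem:ward}, we have $\langle\psi,J\psi\rangle=\|V^{1/2}\sE\phi\|_2^2$, and $\langle\psi,B\psi\rangle\to0$ by Lemma~\ref{lem:calc}(b). Since $V$ commutes with $\sE$ and $J\preceq C$,
\[
\|V^{1/2}\cN\phi\|_2^2\le\|V^{1/2}G^\circ\psi\|_2^2\le\langle\psi,(J-c)\psi\rangle+o(1)\le\rho^2\|V^{1/2}\phi\|_2^2+o(1).
\]
Also $\|\cN\phi\|_2\le C\|\psi\|_2\le C\|V^{1/2}\phi\|_2$, because $J\succeq c$. Iterating proves the bound for $\cN$. The operator $\cN^\T$ is the transpose of $\cN$ for the bilinear pairing $\EE\tr(\chi^\T\phi)$. Its bound follows by pairing $(\cN^\T)^m\phi$ with its complex conjugate, which is tame.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:DE}}

\begin{Lemma}[Approximate solutions]\label{lem:solve}
Let $z\in\Omega_\eta$, and let $u$ be affine in $w_1,\dots,w_r$ with $\|u\|_2=O(1)$. Put $\chi=X^\T\bar Qu$ and $b=\sU^*\chi$. Suppose that $a$ is deterministic and bounded, with $(I+T\Lambda)a-b\to0$. Then there is a tame $\psi$ with $\sE\psi=0$ and $\sU^*\psi=-\Lambda a$, such that $v=\bar Q(u+X\psi)$ satisfies
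\[
(H-z)v\approx u,\qquad\sU^*X^\T v\approx Ya .
\]
\end{Lemma}

\begin{proof}
The vector $b$ is deterministic and $\sP\chi=\sU b$. For fixed $m$ define
\[
f=\sE(\chi-G^\circ\Xi\sU a),\qquad\phi=\sU a+\sum_{l=0}^{m-1}(-\cN)^lf,\qquad\psi=-\Xi\phi,\qquad e=\chi+G^\circ\psi-\phi .
\]
These are tame. By \eqref{eq:rules}, $\sE\psi=0$ and $\sU^*\psi=-\Lambda a$. By \eqref{eq:tame}, $\sP e\approx\sU(b-T\Lambda a-a)\approx0$. A telescoping sum gives $\sE e=(-\cN)^mf$. By Lemma~\ref{lem:decay}, we can let $m\to\infty$ so slowly that $\psi$ remains tame and $e\approx0$.

Now $X^\T v=\chi+G\psi=e+\phi+\Delta\psi$, which gives the second claim. The definition of $\Xi$ gives $\psi+(D-\Gamma)(\phi+\Delta\psi)=0$. Hence
\[
(H-z)v=u+X\psi+X(D-\Gamma)X^\T v=u+X(D-\Gamma)e\approx u.\qedhere
\]
\end{proof}

\begin{Lemma}[Existence of eigenvalues]\label{lem:exist}
Let $z\in\Omega_\eta$ and fix $m$. If $I+T\Lambda$ has $m$ singular values tending to zero, then $H$ has $m$ eigenvalues within $o_{\mathbb P}(1)$ of $z$.
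\end{Lemma}

\begin{proof}
Take the corresponding right singular vectors $a^1,\dots,a^m$, and replace $a^l$ by $-T\Lambda a^l$. This changes each by $o(1)$ and ensures $\max_i\|a^l_i\|=O(\eps)$. Lemma~\ref{lem:solve} with $u=0$ gives tame $v^l$ with $(H-z)v^l\approx0$. Put
\begin{equation}\label{eq:ul}
u^l=X\sU\,\overline{Ya^l}.
\end{equation}
Apply Lemma~\ref{lem:calc}(c) to a polynomial approximation of $X^\T v^l$. It gives
\[
(u^j)^\T v^l=(Ya^j)^*Ya^l+o_{\mathbb P}(1).
\]
By \eqref{eq:Y}, this $m\times m$ matrix has a bounded inverse with probability tending to one. Since $\|u^j\|=O_{\mathbb P}(1)$, the $v^l$ span an $m$-dimensional space on which $\|(H-z)v\|\le o_{\mathbb P}(1)\|v\|$. The min-max principle finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:DE}]
The spectrum of $H$ is real. By Lemma~\ref{lem:exist}, applied along subsequences, $(I+T\Lambda)^{-1}$ is bounded. Apply Lemma~\ref{lem:solve} with $a=(I+T\Lambda)^{-1}b$. Since $\|Q\|\le1/\eta$,
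\[
Qu\approx\bar Qu+\bar QX\psi .
\]
We have $\EE\psi=0$, so $(\EE Q-\bar Q)u\to0$ for every sequence of deterministic unit vectors $u$. This is the first claim.

If $u$ is a probe, then $b=b_u$. The vector $\tilde\chi=X^\T\bar Q\tilde u$ satisfies $\max_i\|\tilde\chi_i\|_2\to0$. Enlarge $\eps$ beforehand so that it also bounds this maximum. Lemma~\ref{lem:calc}(c) then gives $\tilde\chi^\T\psi=-b_{\tilde u}^\T\Lambda a+o_{\mathbb P}(1)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lsd}}

Fix $z\notin\RR$. The gradient of $\tr Q$ in $w_s$ is a combination of the $x_i$ with bounded coefficients, and each derivative in $\zeta_i$ is bounded. So $\frac1{pq}\tr Q$ is $O(n^{-1/2})$-Lipschitz. Gaussian concentration, the Borel--Cantelli lemma and Theorem~\ref{theo:DE} give $\frac1{pq}\tr(Q-\bar Q)\to0$ almost surely. Both spectral measures are supported in $[-C_0^2,C_0^2]$, so this convergence on a countable dense set of $z$ proves the theorem.\qed

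\subsection{Proof of Theorem~\ref{theo:spike}}\label{sec:pf-spike}

We first show that tame vectors detect eigenvalues. We then classify the tame solutions of the eigenvector equation.

\begin{Lemma}[Low-degree witnesses]\label{lem:witness}
Let $M$ be a real symmetric matrix of size $O(n)$ that is a Lipschitz function of the Gaussian coordinates. Suppose that $\|M\|\le C$ and $\sum_j(\partial_jM)^2\preceq C$, where the sum runs over all coordinates. Suppose also that, for some fixed $\nu$ and some $\delta_n\to0$, $M$ has an eigenvalue in $[-\delta_n,\delta_n]$ with probability at least $n^{-\nu}$. Then there is a tame $\Psi$ with $\|\Psi\|_2=1$ and $M\Psi\approx0$.
\end{Lemma}

\begin{proof}
Let $L=\eps^{-1/4}(\log n)^{1/2}$, so that $L/\log n\to\infty$ and $L^2\eps\to0$. Put
\[
f(x)=\exp\big(-\sqrt{1+L^2x^2}\big),\qquad\Psi=f(M)/\|f(M)\|_2 .
\]
We have $\|f(M)\|_2^2\ge n^{-\nu}e^{-2-2L\delta_n}$. For fixed $\delta>0$, separating the eigenvalues inside and outside $[-\delta,\delta]$ gives
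\[
\|M\Psi\|_2^2\le\delta^2+Cn^{1+\nu}e^{-2L(\delta-\delta_n)}=\delta^2+o(1).
\]
Thus $M\Psi\approx0$.

Since $\log f$ is $L$-Lipschitz, the divided difference of $f$ at $x,y$ is at most $L\max\{f(x),f(y)\}$ in absolute value. In an eigenbasis of $M$, the derivative $\partial_jf(M)$ is the entrywise product of $\partial_jM$ with the matrix of divided differences. Therefore
\[
\sum_j\|\partial_jf(M)\|_F^2\le2L^2\tr\Big(f(M)^2\sum_j(\partial_jM)^2\Big)\le CL^2\|f(M)\|_F^2 .
\]
So $\|\nabla\Psi\|_2^2=o(1/\eps)$, and $\Psi$ is tame.
\end{proof}

The matrix $H$ satisfies the derivative bound, because
\[
\sum_j\|(\partial_jH)v\|^2\le C_0\sum_i\sum_j\|(\partial_jd_i)x_i^\T v\|^2\le C\|X^\T v\|^2\le C\|v\|^2 .
\]

\begin{Lemma}[Tame eigenvectors]\label{lem:null}
Let $z\in\Omega_\eta$, and let $v$ be tame with $(H-z)v\approx0$. There is a tame $a$ such that
\[
(I+T\Lambda)a\approx0,\qquad\sU^*X^\T v\approx Ya .
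\]
If $a\approx0$, then $v\approx0$.
\end{Lemma}

\begin{proof}
Put $\psi=-(D-\Gamma)X^\T v$, $\phi=G^\circ\psi$ and $a=T\sU^*\psi$. The hypothesis gives $v\approx\bar QX\psi$, so $X^\T v\approx\phi+\Delta\psi$. Substitute this into the definition of $\psi$ and multiply by the bounded matrix $\diag(\pi_i^\T)=(I+(D-\Gamma)\Delta)^{-1}$. We get $\psi\approx-\Xi\phi$. By \eqref{eq:tame},
\[
a\approx\sE a,\qquad\phi\approx\sE\phi+\sU a+\sP G^\circ\sE\psi .
\]
Apply $-\sE\Xi$ to the second relation and use \eqref{eq:rules}. This gives $\sE\psi\approx-\cN^\T\sE\psi$. Iterating and using Lemma~\ref{lem:decay}, we find $\sE\psi\approx0$. Hence
\[
\phi\approx\sE\phi+\sU a,\qquad\sU^*\psi\approx-\sU^*\Xi\phi\approx-\Lambda a .
\]
It follows that $a\approx-T\Lambda a$ and $\sU^*X^\T v\approx a-\Delta\Lambda a$.

If $a\approx0$, then $\phi\approx\sE\phi=\sE G^\circ\psi\approx-\cN\phi$. Lemma~\ref{lem:decay} gives $\phi\approx0$, so $\psi\approx0$ and $v\approx0$.
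\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:spike}]
We decrease $\eta$ in the lemmas when necessary.

(i) Suppose that the claim fails along a subsequence. Cover $[-C_0^2,C_0^2]$ by a grid of mesh $1/n$. Then some deterministic grid point $z$, at distance at least $\eta/2$ from $\cS\cup\cZ$, is within $1/n$ of an eigenvalue with probability at least $n^{-\nu-2}$. Lemma~\ref{lem:witness} gives a tame $\Psi$ of norm one with $(H-z)\Psi\approx0$. By Lemma~\ref{lem:cross}, $I+T\Lambda$ has a bounded inverse. Lemma~\ref{lem:null} then gives $\Psi\approx0$, a contradiction.

(ii) It suffices to consider subsequences along which every $\lambda_l$ converges. Group the $\lambda_l$ by their limits, and apply Lemmas~\ref{lem:cross} and~\ref{lem:exist} at each limit.

(iii) Pass to a subsequence along which the number of points of $\cZ$ in the interval is constant and each point converges. By (i), with probability tending to one, every eigenvalue in the interval is within $o(1)$ of one of the limits. Let $z$ be the limit of exactly $m$ points. In view of (ii), it suffices to prove that, for every $\delta_n\to0$, at most $m$ eigenvalues lie within $\delta_n$ of $z$ with probability tending to one.

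By Lemma~\ref{lem:cross}, exactly $m$ singular values of $I+T\Lambda$ tend to zero and the others are bounded below. Take real $a^l$ and $u^l$ as in \eqref{eq:ul}. The vector $u^l$ is linear in the Gaussian coordinates, with $\|u^l\|_2=O(1)$ and Lipschitz constant $O(\eps)$. Let $\hat u^l$ be its projection on a ball of large fixed radius. By Gaussian concentration, $\EE\|u^l-\hat u^l\|^4\le Ce^{-c/\eps^2}$. The matrix
\[
M=(H-z)^2+\sum_{l=1}^m\hat u^l(\hat u^l)^\T
\]
satisfies the norm and derivative bounds of Lemma~\ref{lem:witness}, since $\sum_j\|\partial_j\hat u^l\|^2\le\|u^l\|_2^2$.

Suppose that $\Psi$ is tame and $M\Psi\approx0$ along a subsequence. We may take $\Psi$ to be a polynomial of degree $k=o(1/\eps)$. From $\langle\Psi,M\Psi\rangle\to0$ we get $(H-z)\Psi\approx0$ and $(\hat u^l)^\T\Psi\approx0$. Hypercontractivity \cite{Janson} gives $\EE\|\Psi\|_F^4\le9^k\|\Psi\|_2^4$. By Cauchy--Schwarz, also $(u^l)^\T\Psi\approx0$.

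Let $a$ be given by Lemma~\ref{lem:null} for $v=\Psi$. Lemma~\ref{lem:calc}(c) shows that $(Ya^l)^\T Ya\approx0$ for each $l$. Since $(I+T\Lambda)a\approx0$, the array $a$ is asymptotically a linear combination of the $a^l$, with random coefficients. The Gram matrix of the $Ya^l$ has a bounded inverse, so $a\approx0$. Hence $\Psi\approx0$.

Lemma~\ref{lem:witness} now implies that $M\succ\delta_n^2$ with probability tending to one. On this event, $\|(H-z)v\|>\delta_n\|v\|$ for all nonzero $v$ orthogonal to the $m$ vectors $\hat u^l$. So at most $m$ eigenvalues lie within $\del_n$ of $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:vec}}

The correction term in Theorem~\ref{theo:DE} is $(0,b_{\tilde u})^\T S^{-1}(0,b_u)$. The kernel of $S(\lambda)$ is spanned by $e=(a,\beta)$. By Lemma~\ref{lem:cross}, $\kappa=-e^\T S'(\lambda)e\ge c$, and $S(\lambda)$ has a bounded inverse on $e^\perp$. Note that $\kappa$ is the denominator in the theorem.

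Let $z=\lambda+\imath t$ with $t>0$ small and fixed. Taking a Schur complement with respect to $e^\perp$ gives
\[
S(z)^{-1}=\frac{ee^\T}{\kappa(\lambda-z)}+O(1),
\]
uniformly in $n$ and $t$. By Theorem~\ref{theo:spike}, with probability tending to one,
\[
Q(z)=\frac{\hat v\hat v^\T}{\hat\lambda-z}+O(1),\qquad\hat\lambda=\lambda+o_{\mathbb P}(1).
\]
Insert both expansions in Theorem~\ref{theo:DE} and multiply by $\lambda-z$. We have $\bar Q(z)=O(1)$ and $b_u(z)=b_u(\lambda)+O(t)$, and likewise for $b_{\tilde u}$. Letting $n\to\infty$ and then $t\to0$ proves the formula.\qed

\section{Detailed derivations for specific models}

\subsection{Derivation of Corollary~\ref{cor:white}}

Under \eqref{eq:white}, the map $\Phi_z$ preserves scalar matrices. Hence $\Gamma=\gamma I$, $\bar Q=mI$ and $G=mK$, where $m=1/(\alpha\gamma-z)$. These scalar functions depend only on $\alpha$ and $g$. This proves the first two claims.

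Put $\omega=\gamma-1/m$. As in the proof of Lemma~\ref{lem:bulk}, $R_i=1/(d_i-\omega)$ is bounded and has mean $m$. This gives \eqref{eq:omega}. With $F=\EE[\pi h^2]$ we have $T=mA$ and $\Lambda=(1-F)/m$. So $I+T\Lambda=I-(F-1)A$, which gives \eqref{eq:theta}.

In the setting of Theorem~\ref{theo:vec}, both $\theta$ and $1+\theta$ are bounded away from zero by \eqref{eq:Y}, since $Y=F=1+1/\theta$. From $a=Aa/\theta$ we get $\max_i|a_i|\to0$. The matrix $X\diag(a)X^\T$ therefore has norm $o(1)$, and its squared Frobenius norm is $1+\theta$. So $u$ is a probe and $\|u\|^2=1+\theta+o_{\mathbb P}(1)$. Direct substitution gives
\[
b_u=m(1+\theta)a,\qquad\beta=\frac a{m\theta},\qquad\beta^\T T'\beta-a^\T\Lambda'a=\frac1m\frac{dF}{dz}.
\]
Finally,
\[
\frac{dF}{d\omega}=m\,\EE[\pi^2(h^2-F)],\qquad\frac{dz}{d\omega}=1-(\alpha-1)\Var\pi .
\]
Theorem~\ref{theo:vec} now gives \eqref{eq:cos}.\qed

\subsection{Derivation of Corollary~\ref{cor:log}}

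The closed range of $g$ is $[0,1/4]$. Write $\pi_\omega$ and $z(\omega)$ for the functions in \eqref{eq:omega}. For $\omega<\omega'\le0$, the functions $\pi_\omega$, $\pi_{\omega'}$ and $\pi_{\omega'}/\pi_\omega$ increase strictly with $|h|$. By Chebyshev's association inequality, $\EE[\pi_{\omega'}f]>\EE[\pi_\omega f]$ whenever $f$ increases strictly with $|h|$ and the expectations are finite. Take $f=h^2$, $f=\pi_\omega$ and $f=\pi_{\omega'}$. This shows that $F$ and $\Var\pi$ increase strictly with $\omega$.

At $\omega=0$ we have $\pi=(1+\cosh h)/(1+\sqrt e)$, so
\[
F=1+\frac1{\theta_c},\qquad\Var\pi=\frac{(\sqrt e-1)^2}2<\frac14 .
\]
For $\alpha\le5$, it follows that $z(\omega)$ has positive derivative on $(-\infty,0)$ and maps this interval onto $(-\infty,z_0)$. Near $-\infty$, $\gamma=\omega+1/m$ tends to $\EE d$, so this is the solution of Lemma~\ref{lem:bulk}. Thus $m(z)$ continues analytically along $(-\infty,z_0)$. The left endpoint of the support of a measure is a singularity of its Stieltjes transform, so $\cS\subset[z_0,\infty)$. Moreover $z_0\in\cS$, because $\|R_i\|_\infty=1/|\omega|$ diverges there.

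On $(-\infty,0)$ the function $F$ increases from $1$ to $1+1/\theta_c$. So \eqref{eq:theta} has a solution $\omega(\theta)<0$ exactly when $\theta>\theta_c$, and that solution is unique. Set $\lambda(\theta)=z(\omega(\theta))$. For $\omega>1/4$, the function $\pi_\omega$ is positive and decreases with $|h|$, so $0<F<1$. Equation \eqref{eq:theta} would then require $\theta<-1$, and $A$ has no such eigenvalue.\qed

\end{document}
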